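# A Short Proof of the Regret Bounds for Risk-Sensitive Distributional Reinforcement Learning with General Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Zhang, Wang and Huang stated $\widetilde{\mathcal O}(\sqrt K)$ regret bounds for reinforcement learning with a static Lipschitz risk measure. Their result covers model-based and model-free learning, each with least squares regression (LSR) or maximum likelihood estimation (MLE), and has four separate proofs. We derive all four bounds from one telescoping sum, one exponential inequality and one counting lemma, with explicit constants and linear dependence on the horizon. The only outside probabilistic tools are Ville's inequality and Hoeffding's lemma. Each LSR statement needs a small correction that leaves its rate unchanged, and we show by example that it fails without one.

## 1 Introduction

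Risk-sensitive reinforcement learning (RSRL) judges a policy by the distribution of its total reward. Chen, Zhang, Wang and Huang [1] studied objectives that are Lipschitz in the cumulative distribution function (CDF) of that reward. Their main result, Table 1 of [1], bounds the regret of two optimistic meta-algorithms, each run with two estimators. This paper gives a short proof of that result.

**Challenges.** The objective has no Bellman equation, so the error in a CDF must be controlled at all thresholds at once. In [1] this is done four times, by a pathwise decomposition, an augmented simulation lemma and two recursions. The analysis then imports two generalization bounds and three potential lemmas. The pathwise decomposition also has a gap: Lemma C.3 of [1] treats suprema of absolute values as martingale differences.

**Technical Contribution.** We fix the threshold, telescope in expectation, and take the supremum last. What remains at each step is the distance between a predicted kernel and a target kernel in the same class. This description fits both meta-algorithms, so each estimator is analyzed only once. No comparison of trajectory laws or pathwise decomposition is needed, and a few lines replace the imported results.

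**Table 1.** In every row, $\operatorname{Regret}(K)\le 10\,LH\sqrt{DbK}$ with probability at least $1-\delta$. Here $L$ is the Lipschitz constant, $b$ is the confidence radius, and $\iota$ is the logarithmic covering term of Section 6.

| Estimator | Statement in [1] | Radius $b$ at least | $D$ |
|---|---|---|---|
| Model-based LSR | Theorem 6.5 | $2\iota+4$ | eluder dimension of the models |
| Model-based MLE | Theorem 6.6 | $H(\iota+1)$ | $5\alpha^2d\log(2+KB\sqrt d)$, for witness rank $(d,\alpha,B)$ |
| Model-free LSR | Theorem 7.5 | $2\iota+16$ | eluder dimension of the CDFs |
| Model-free MLE | Theorem 7.6 | $\iota+3$ | Bellman eluder dimension |

These bounds give the rates of [1]. Our statements differ from the printed ones in three places.

**(i)** In model-based LSR, the test function is an argument of the model when the eluder dimension is computed, as in [2], which [1] follows. If the dimension is taken over state-action pairs alone, Theorem 6.5 of [1] is false (Proposition D.1).

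**(ii)** In model-free LSR, all regressions use the threshold chosen for the hypothesis being played. With a separate threshold for each regression, as printed, Theorem 7.5 of [1] is false (Proposition D.2). We also read the scale $\sqrt K$ in that theorem as $1/\sqrt K$.

**(iii)** The model-free radii of [1] are multiplied by an absolute constant, as its own Lemmas F.1 and G.5 require. The model-based radii in its Appendices C and D satisfy Table 1 as they stand.

The supplementary results of [1] on low-rank MDPs and linear CVaR are not treated here.

## 2 Related Works

**RSRL.** Adding the accumulated reward to the state goes back to Bäuerle and Ott [3], and Bastani et al. [4] used it for tabular regret bounds. Wang, Liang, Kallus and Sun [5] give a short reduction to risk-neutral learning for optimized certainty equivalents. It uses their variational form, which a general Lipschitz risk measure lacks. We know of no other proof of the bounds of [1].

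**Distributional RL.** The model-free likelihood sets come from Wang et al. [6], and the model-based ones from Liu et al. [7]. Wang, Kallus and Sun [8] analyze squared and logarithmic losses side by side, and Cho et al. [9] regress on moments. Both works concern expected return.

**Proof techniques.** Our tools are classical. What we add is their arrangement, the threshold correction and the two examples.

- Lemma 1 is the policy loss decomposition of [10] applied to an indicator. Its model-free use is Lemma F.2 of [1].
- Judging a model by its Bellman residual appears in [2, 11].
- The likelihood argument follows Zhang [12] and uses Le Cam's inequality.
- The least squares and binning arguments are due to Russo and Van Roy [13]; see also [14, 15].
- Lemma C.3 is the usual determinant argument, also used in [13].

## 3 Notations

Fix $K\ge2$ and $\delta\in(0,1]$, and put $\epsilon=1/K$. For a probability kernel $g$ and a test function $\phi$ with values in $[0,1]$, write $g(u,\phi)=\int\phi\,dg(\cdot|u)$. We write $\mathrm{TV}(g,g')$ for the total variation distance as a function of the input $u$. Laws on $\mathbb R$ are identified with their CDFs. For MLE, all laws are identified with their densities. As in [1], the extrema in the algorithms are assumed to be attained and measurably selected.

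For LSR, $\mathcal N(\cdot)$ is the $\epsilon$-covering number. Distances are uniform over steps and inputs, in $\ell_1$ for models and policies and in $\ell_\infty$ for CDFs. The *rounding* $\underline g$ is a cover element within $\epsilon$ of $g$.

For MLE, $\mathcal N(\cdot)$ is the bracketing number. Each $g$ lies in one of that many brackets $0\le g^\downarrow\le g\le g^\uparrow$, with $\int(g^\uparrow-g^\downarrow)\le\epsilon$ at every input. The rounding is $\underline g=g^\downarrow/\int g^\downarrow$, so $\underline g\le g/(1-\epsilon)$.

For a class $\Psi$ of real functions, $\dim\Psi$ is the greatest length of a sequence of points $w_k$ and functions $\psi_k\in\Psi$ such that, for some $t\ge K^{-1/2}$ and all $k$,
$$|\psi_k(w_k)|>t,\qquad \sum_{i<k}\psi_k(w_i)^2\le t^2 .$$
The eluder dimension of a class $\mathcal G$ at scale $K^{-1/2}$ is $\dim(\mathcal G-\mathcal G)$. All dimensions below are maximized over the step $h$ and taken to be at least $1$.

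## 4 Problem Formulation

**Episodic Markov Decision Process.** There are $K$ episodes of $H$ steps, with a fixed, known initial law. Given $(s_h,a_h)$, the reward $r_h\in[0,1]$ and the next state are drawn independently from a known kernel $R_h$ and an unknown kernel $P_h$. Let $F^\pi$ be the CDF of $\sum_hr_h$ under policy $\pi$.

**Lipschitz Risk Measures.** The risk measure is a function of the CDF with $|\rho(F)-\rho(F')|\le L\|F-F'\|_\infty$. If $\pi^*$ is optimal in the policy class $\Pi$ and $\pi^k$ is played in episode $k$, then
$$\operatorname{Regret}(K)=\sum_{k=1}^K\big(\rho(F^{\pi^*})-\rho(F^{\pi^k})\big).$$

## 5 Augmented MDPs and Distributional Bellman Equation

**Augmented MDPs.** Put $y_h=r_1+\dots+r_{h-1}$ and $u_h=(s_h,y_h,a_h)$, with a dummy action at step $H+1$. Policies in $\Pi$ choose $a_h$ from $(s_h,y_h)$.

If $\Pi$ contains all such policies, then $\pi^*$ is also optimal among history-dependent policies [4]. Indeed, replacing any policy by the conditional law of $a_h$ given $(s_h,y_h)$ preserves the law of each $u_h$, by induction on $h$.

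**Distributional Bellman Equation.** Set $F_{H+1}(x|u)=\mathbf 1\{x\ge0\}$ and
$$(\mathcal T_h^\pi F_{h+1})(x|u)=\mathbb E^\pi\big[F_{h+1}(x-r_h|u_{h+1})\mid u_h=u\big].$$
The same formula acts on densities. The true reward-to-go CDFs solve $F_h=\mathcal T_h^\pi F_{h+1}$.

**Lemma 1 (Telescoping).** For any CDF kernels $F_1,\dots,F_H$, the CDF $\widehat F=\mathbb E^\pi F_1(\cdot|u_1)$ satisfies
$$\|\widehat F-F^\pi\|_\infty\le\sum_{h=1}^H\mathbb E^\pi\big\|(F_h-\mathcal T_h^\pi F_{h+1})(\cdot|u_h)\big\|_\infty .$$

*Proof.* Fix $x$ and let $V_h=F_h(x-y_h|u_h)$. Then $\mathbb E^\pi V_1=\widehat F(x)$, $\mathbb E^\pi V_{H+1}=F^\pi(x)$, and
$$\mathbb E^\pi[V_h-V_{h+1}\mid u_h]=(F_h-\mathcal T_h^\pi F_{h+1})(x-y_h|u_h).$$
Take expectations, sum over $h$, and bound each residual by its supremum norm. ∎

## 6 Meta-Algorithms `RS-DisRL-M` and `RS-DisRL-V`

We call the model-based case M and the model-free case V.

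**Assumption 2** (Assumptions 6.1 and 7.1 of [1]). In case M, the learner has a class $\Theta=\prod_h\Theta_h$ of transition kernels with $P_h\in\Theta_h$. In case V, it has a class $\mathcal Z=\prod_h\mathcal Z_h$ of CDF kernels with $\mathcal T_h^\pi\mathcal Z_{h+1}\subseteq\mathcal Z_h$ for all $\pi\in\Pi$, where $\mathcal Z_{H+1}=\{F_{H+1}\}$.

A *hypothesis* is a pair $(\pi,\theta)\in\Pi\times\Theta$ or $(\pi,F)\in\Pi\times\mathcal Z$. In case M, let $F_h$ be the reward-to-go CDFs of $\pi$ in the model $\theta$. In both cases the hypothesis predicts the return CDF $\widehat F$ of Lemma 1. At step $h$ it determines the following objects, from which we drop the subscript $h$.

| | Case M | Case V |
|---|---|---|
| class $\mathcal G$ | $\Theta_h$ | $\mathcal Z_h$ |
| prediction $p$ | $\theta_h$ | $F_h$ |
| target $q$ | $P_h$ | $\mathcal T_h^\pi F_{h+1}$ |
| index $j$ | a single value | $(\underline\pi,\underline F_{h+1})$ |
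| rounded target $q^j$ | $P_h$ | $\mathcal T_h^{\underline\pi}\underline F_{h+1}$ |
| test $\phi_{u,x}$ | $s'\mapsto\mathbb E\,F_{h+1}(x-r\mid s',y+r,a')$ | $z\mapsto\mathbf 1\{z\le x\}$ |

In the last row, $u=(s,y,a)$, $r\sim R_h(\cdot|s,a)$ and $a'\sim\pi_{h+1}(\cdot|s',y+r)$. In both cases $p,q\in\mathcal G$, and
$$(F_h-\mathcal T_h^\pi F_{h+1})(x|u)=p(u,\phi_{u,x})-q(u,\phi_{u,x}).\tag{1}$$
In case M this is the Bellman equation of $\theta$, and in case V it holds by definition. Let $e(u)$ be the supremum over $x$ of the absolute value of (1). Then $e\le\mathrm{TV}(p,q)\le1$.

Put $N=\mathcal N(\Theta)$ in case M and $N=\mathcal N(\Pi)\mathcal N(\mathcal Z)^2$ in case V. This bounds the number of pairs formed by an index and a cover element or bracket of $\mathcal G$. Set
$$\iota=\log(2HN/\delta).$$

**Algorithm** [1]. In episode $k=1,\dots,K$:

1. Use the estimator and the past data to decide which hypotheses are *admissible*.
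2. Choose an admissible hypothesis with the largest $\rho(\widehat F)$.
3. Run its policy $\pi^k$ and record the trajectory.

Write $\widehat F^k,p_k,q_k,j_k,e_k$ for the objects of the chosen hypothesis. Once $h$ is fixed, $u_k$ denotes the triple visited at that step of episode $k$, and $\mu_k$ denotes its law under $\pi^k$. The reward and next state are $r_k$ and $s_k'$.

**Theoretical Guarantees.** We verify the two conditions used in [1]. Call a hypothesis *true* if $p=q$ at every step. By Assumption 2, every $\pi\in\Pi$ has a true hypothesis, and it predicts $F^\pi$.

**Condition 3 (Concentration).** Every true hypothesis is admissible in every episode.

**Condition 4 (Cumulative error).** $\sum_k\|\widehat F^k-F^{\pi^k}\|_\infty\le10H\sqrt{DbK}$.

**Theorem 5.** Under Conditions 3 and 4, $\operatorname{Regret}(K)\le10LH\sqrt{DbK}$.

*Proof.* Optimism gives $\rho(F^{\pi^*})\le\rho(\widehat F^k)\le\rho(F^{\pi^k})+L\|\widehat F^k-F^{\pi^k}\|_\infty$. Sum over $k$. ∎

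By Lemma 1, Condition 4 follows once we show, at each step, that
$$\sum_{k=1}^K\mathbb E_{\mu_k}e_k\le10\sqrt{DbK}.\tag{2}$$

### 6.1 Estimation by the LSR Approach

At each step, episode $i$ supplies a query $w_i=(u_i,\phi_{u_i,x_i})$, formed with a test of the hypothesis played. It also supplies a response $Y_i^j\in[0,1]$ for every index $j$:

- In case M, $Y_i^j=\phi_{u_i,x_i}(s_i')$.
- In case V, $Y_i^j$ is the average of $\underline F_{h+1}(x_i-r_i|u')$, where $u'$ is the observed next augmented state with an action drawn from $\underline\pi_{h+1}$.

Given the history up to $u_i$, the response has mean $q^j(w_i)$. Define
$$\|g\|_k^2=\sum_{i<k}g(w_i)^2,\qquad \ell_k^j(g)=\sum_{i<k}\big(g(w_i)-Y_i^j\big)^2,\qquad C_k^j=\{g\in\mathcal G:\|g-\hat g_k^j\|_k^2\le b\},$$
where $\hat g_k^j$ minimizes $\ell_k^j$ over $\mathcal G$. A hypothesis is admissible if $p\in C_k^j$ at every step. The new threshold is
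$$x_k\in\arg\max_x\ \max_{g,g'\in C_k^{j_k}}\ (g-g')(u_k,\phi_{u_k,x}).\tag{3}$$

In case M this is `M-Est-LSR`. In case V it is `V-Est-LSR` with correction (ii). Let $D$ be the eluder dimension of $\mathcal G$, regarded as functions of $(s,a,\phi)$ in case M and of $(u,x)$ in case V.

**Theorem 6.** Suppose Assumption 2 holds, with $b\ge2\iota+4$ in case M or $b\ge2\iota+16$ in case V. Then LSR satisfies Conditions 3 and 4 with probability at least $1-\delta$.

The proof is in Appendix A.

### 6.2 Estimation by the MLE Approach

At each step, episode $i$ supplies a label $z_i^j$ for every index $j$:

- In case M, $z_i^j=s_i'$.
- In case V, $z_i^j$ is $r_i$ plus a draw from $\underline F_{h+1}(\cdot|u')$, with $u'$ as above.

Given the history up to $u_i$, the label has law $q^j(\cdot|u_i)$. Each label is drawn once. Redrawing the labels of case V in every episode would only multiply $N$ by $K$.

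Put $\ell_k^j(g)=-\sum_{i<k}\log g(z_i^j|u_i)$. The *excess loss* of a hypothesis at this step is $\ell_k^j(p)-\min_{\mathcal G}\ell_k^j$. `M-Est-MLE` admits a hypothesis if its $H$ excess losses sum to at most $b$. `V-Est-MLE` admits it if each is at most $b$.

In case V, let $D=\dim\Psi$, where $\Psi$ consists of the maps $\mu\mapsto\mathbb E_\mu\mathrm{TV}(p,q)$, one per hypothesis. Their domain is the set of laws of $u_h$ under policies in $\Pi$. This is the Bellman eluder dimension. The version in [1] has scale $1/K$ and is at least as large.

In case M, let $\pi_\theta$ be the optimal policy selected for model $\theta$, and put $W(\theta,\theta')=\mathbb E^{\pi_\theta}\mathrm{TV}(\theta_h',P_h)(u_h)$. *Witness rank* $(d,\alpha,B)$, with $\alpha\ge1$, means that each step has maps $v,v':\Theta\to\mathbb R^d$ such that, for all $\theta,\theta'$,
$$W(\theta,\theta')\le\langle v(\theta),v'(\theta')\rangle\le\alpha W(\theta,\theta'),\qquad\|v(\theta)\|_1\|v'(\theta')\|_\infty\le B.$$
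Here we take $D=5\alpha^2d\log(2+KB\sqrt d)$.

**Theorem 7.** Suppose Assumption 2 holds, with $b\ge H(\iota+1)$ in case M or $b\ge\iota+3$ in case V. Then MLE satisfies Conditions 3 and 4 with probability at least $1-\delta$.

The proof is in Appendix B. Theorems 5, 6 and 7 together give Table 1.

## 7 Conclusion

The risk measure enters only in Theorem 5, and errors pass between steps only in Lemma 1. After identity (1), each of the four bounds is a one-step estimation problem with a realizable target.

## Appendix A. Proof for the LSR Approach

In Appendices A and B we fix a step $h$ and apply Lemma C.1 twice. A union bound over the steps gives total failure probability at most $\delta$.

**Lemma A.1.** With probability at least $1-\delta/(2H)$, for all $k\le K$, all hypotheses and all $g\in\mathcal G$,
$$\tfrac12\|g-q\|_k^2\le\ell_k^j(g)-\ell_k^j(q)+\iota+8 .$$
In case M, the constant $8$ may be replaced by $2$.

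*Proof.* Let
$$\chi(v,m,Y)=(v-Y)^2-(m-Y)^2-\tfrac12(v-m)^2=\tfrac12(v-m)^2-2(v-m)(Y-m).$$
If $Y\in[0,1]$ has mean $m$, Hoeffding's lemma gives $\mathbb Ee^{-\chi(v,m,Y)}\le1$. Apply Lemma C.1, conditioning on the history up to $u_i$. For every cover element $\underline g$, every index $j$ and every $k$, it gives
$$\sum_{i<k}\chi\big(\underline g(w_i),q^j(w_i),Y_i^j\big)\ge-\iota .$$

On $[0,1]^3$ we have $|\partial_v\chi|\le2$ and $|\partial_m\chi|\le3$. At every query, $|g-\underline g|\le\epsilon$. Also $|q-q^j|\le2\epsilon$, since rounding the policy and the CDF each costs at most $\epsilon$. Replacing $\underline g$ by $g$ therefore changes the sum by at most $2$. Replacing $q^j$ by $q$ changes it by at most $6$, and not at all in case M. ∎

**Proof of Theorem 6.** *Concentration.* Take $g=\hat g_k^j$ in Lemma A.1. Since $q\in\mathcal G$, we have $\ell_k^j(g)\le\ell_k^j(q)$, and so $q\in C_k^j$. This holds for every hypothesis. For the true ones it is Condition 3.

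*Cumulative error.* Let $g_k,g_k'$ attain the maximum in (3), and put $M_{ik}=|(g_k-g_k')(w_i)|$. Both $p_k$ and $q_k$ lie in $C_k^{j_k}$, so $e_k(u_k)\le M_{kk}$. The triangle inequality gives $\sum_{i<k}M_{ik}^2\le4b$. Independent sets in the sense of Appendix C are eluder sequences, so Lemma C.2 yields
$$\sum_ke_k(u_k)\le2\sqrt{5DbK}.$$

Now apply Lemma C.1 to $X_k=e_k(u_k)$, conditioning on the earlier episodes. Since $e^{-X}\le1-X/2$ on $[0,1]$,
$$\sum_k\mathbb E_{\mu_k}e_k\le2\sum_ke_k(u_k)+2\iota\le9\sqrt{DbK}+b.$$
This proves (2) if $b\le K$. Otherwise (2) follows from $e_k\le1$. ∎

## Appendix B. Proof for the MLE Approach

**Lemma B.1.** With probability at least $1-\delta/H$, for all $k\le K$, all hypotheses and all $g\in\mathcal G$,
$$\ell_k^j(q)-\ell_k^j(g)\le\iota+3,\tag{4}$$
$$\sum_{i<k}\mathbb E_{\mu_i}\mathrm{TV}(g,q)^2\le\ell_k^j(g)-\ell_k^j(q)+2\iota+8.\tag{5}$$
In case M, the constant $3$ may be replaced by $1$.

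*Proof.* For each bracket and index, put $X_i=\frac12\log(q^j/g^\uparrow)(z_i^j|u_i)$. Apply Lemma C.1 to these sequences and to their doubles, conditioning on the earlier episodes and their labels. The rest of the argument is deterministic.

Rounding the policy and the density gives $q^j\le q/(1-\epsilon)^2$. Since $g\le g^\uparrow$ and $(1-\epsilon)^{-(K-1)}\le e$,
$$2\sum_{i<k}X_i\le\ell_k^j(g)-\ell_k^j(q)+2.\tag{6}$$
The final $2$ is absent in case M, where $q^j=q$.

First, $\mathbb E_ie^{-2X_i}\le\mathbb E_{\mu_i}\int g^\uparrow\le1+\epsilon$. Lemma C.1 gives $-1\le2\sum_{i<k}X_i+\iota$, and (4) follows from (6).

Next, write $\tau=\mathrm{TV}(g,q)$. At every input, Cauchy–Schwarz gives
$$\Big(\int\sqrt{g^\uparrow q}\Big)^2\le\int\min(g^\uparrow,q)\int\max(g^\uparrow,q)\le(1+\epsilon)^2-\tau^2.$$
Using $\sqrt z\le(1+z)/2$, we obtain
$$\mathbb E_ie^{-X_i}=\mathbb E_{\mu_i}\int\sqrt{g^\uparrow q^j}\le\frac{1+2\epsilon-\frac12\mathbb E_{\mu_i}\tau^2}{1-\epsilon}.$$
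Lemma C.1 now gives $\frac12\sum_{i<k}\mathbb E_{\mu_i}\tau^2-3\le\sum_{i<k}X_i+\iota$, and (5) follows from (6). ∎

**Proof of Theorem 7.** *Concentration.* By (4), each excess loss of a true hypothesis is at most $\iota+3$, and at most $\iota+1$ in case M. This gives Condition 3.

*Cumulative error.* Put $W_{ik}=\mathbb E_{\mu_i}\mathrm{TV}(p_k,q_k)$, so that $\mathbb E_{\mu_k}e_k\le W_{kk}$. Excess losses are nonnegative, so in both cases the chosen hypothesis has excess loss at most $b$ at this step. Since $q_k\in\mathcal G$, Jensen's inequality and (5) give
$$\sum_{i<k}W_{ik}^2\le b+2\iota+8\le9b.$$

In case V, apply Lemma C.2 to $(W_{ik})$.

In case M, let $\theta^k$ be the chosen model, and put $M_{ik}=\langle v(\theta^i),v'(\theta^k)\rangle/\alpha$. Then $0\le M_{ik}\le W_{ik}$ and $W_{kk}\le\alpha M_{kk}$. Apply Lemma C.2 to $M$, bounding its independent sets by Lemma C.3 with norm bound $B\sqrt d$.

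In either case $\sum_kW_{kk}\le2\sqrt{10DbK}$, which proves (2). ∎

## Appendix C. Auxiliary Lemmas

We use two standard facts. *Ville's inequality:* a nonnegative martingale starting at $1$ ever exceeds $t$ with probability at most $1/t$. *Hoeffding's lemma:* if $Y\in[0,1]$, then $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2/8}$ for all real $\lambda$.

**Lemma C.1 (Exponential inequality).** Consider at most $N$ adapted sequences $X_i\in(-\infty,\infty]$ with $\mathbb E_ie^{-X_i}<\infty$, where $\mathbb E_i$ conditions on the past. With probability at least $1-\delta/(2H)$, each sequence satisfies, for all $k$,
$$-\sum_{i<k}\log\mathbb E_ie^{-X_i}\le\sum_{i<k}X_i+\iota .$$

*Proof.* The product $\prod_{i<k}\big(e^{-X_i}/\mathbb E_ie^{-X_i}\big)$, with $0/0=1$, is a nonnegative martingale. Apply Ville's inequality at level $e^\iota$ and take a union bound. ∎

Let $M\in[0,1]^{K\times K}$. Call $I\subseteq\{1,\dots,K\}$ *independent at level $t$* if every $k\in I$ satisfies $M_{kk}>t$ and $\sum_{i\in I,\,i<k}M_{ik}^2\le t^2$. Only levels $t\ge K^{-1/2}$ are considered.

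**Lemma C.2 (Counting).** Suppose that $\sum_{i<k}M_{ik}^2\le c$ for all $k$, and that every independent set has size at most $D$, where $D\ge1$. Then $\sum_kM_{kk}\le2\sqrt{(1+c)DK}$.

*Proof.* Fix a level $t\le1$. Take the indices $k$ with $M_{kk}>t$ in increasing order, and put each in the first bin that stays independent. Every bin that refuses $k$ contributes more than $t^2$ to $\sum_{i<k}M_{ik}^2$. Hence at most $1+c/t^2$ bins are used, and
$$\#\{k:M_{kk}>t\}\le(1+c)D/t^2.$$
This bound is trivial for $t>1$. With $t_0=\sqrt{(1+c)D/K}\ge K^{-1/2}$,
$$\sum_kM_{kk}\le Kt_0+\int_{t_0}^\infty\frac{(1+c)D}{t^2}\,dt=2\sqrt{(1+c)DK}.\qquad∎$$

**Lemma C.3 (Low rank).** Suppose $M_{ik}=|\langle v_i,v_k'\rangle|$, with vectors in $\mathbb R^d$ and $\|v_i\|_2\|v_k'\|_2\le B$ for all $i,k$. Then every independent set $I$ has $|I|\le5d\log(2+KB)$.

*Proof.* We may assume $M\ne0$ and rescale so that $\|v_i\|_2\le1$ and $\|v_k'\|_2\le B$. Put $A_k=(t/B)^2\,\mathrm{Id}+\sum_{i\in I,\,i<k}v_iv_i^\top$. For $k\in I$ we have $v_k'^\top A_kv_k'\le2t^2$, so Cauchy–Schwarz gives $v_k^\top A_k^{-1}v_k>1/2$. Each element of $I$ thus multiplies the determinant by more than $3/2$. No eigenvalue exceeds $(t/B)^2+K$, so $(3/2)^{|I|}\le(1+K^2B^2)^d$. ∎

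## Appendix D. The LSR Corrections Are Needed

Nothing above depends on this appendix. In both examples $H=2$, $r_1=0$, $\delta$ is fixed and $n$ is large.

**Proposition D.1.** If the eluder dimension is that of the functions $(s,a)\mapsto\theta_h((s,a),\phi)$, then the cumulative error bound of [1, Theorem 6.5] fails.

*Proof.* Take one action, states $0,\dots,n$, reward $r_2=s_2/n$ and $K=n^3$. Let $\rho$ be the mean. All kernels ignore their input, so the functions in question are constants and their dimension is at most $1$. The class $\Theta_2$ is a singleton, and $\Theta_1=\{Q_0,\dots,Q_n\}$. The true kernel $Q_0$ is uniform, and $Q_l$ moves the mass of state $l-1$ to state $l$. The claimed bound is then $\widetilde{\mathcal O}(\sqrt K)$.

Each test is the indicator of an initial segment. It separates at most one $Q_l$ from $Q_0$, and does so by $1/(n+1)$. Thus $\sum_l\|Q_l-Q_0\|_k^2\le n$, and some $l\ge1$ has $\|Q_l-Q_0\|_k^2\le1\le b$. The confidence set therefore always contains a wrong model, either its center or this $Q_l$.

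Every wrong model has a larger mean than $Q_0$, so one is chosen in every episode. The cumulative CDF error is $K/(n+1)\ge K^{2/3}/2$. ∎

**Proposition D.2.** Suppose that, as in [1, Appendix F], each index $j$ regresses at its own thresholds, obtained from (3) with $C_k^j$ in place of $C_k^{j_k}$ and a fixed rule for ties. Let $K=n^8$ and $1\le b\le n$. There is an instance satisfying Assumption 2 with $L=1$, $\log N=O(\log n)$ and $D=O(n\log^2n)$, on which
$$\operatorname{Regret}(K)\ge n\sqrt{bK}/8.$$
The printed radius lies in this range, and [1, Theorem 7.5] would give $\widetilde{\mathcal O}(\sqrt{nbK})$.

*Proof.* Put $\eta=\sqrt b/(2n^3)$ and $\kappa=1/(6\sqrt n)$. Choose unit vectors $v_{j,m}$, $1\le j,m\le n$, in dimension $O(n\log n)$, whose pairwise inner products are at most $\kappa$ in absolute value. Normalized random sign vectors work, by Hoeffding's inequality and a union bound.

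*The instance.* There is one state and there are $n$ actions. Policy $j$ always plays action $j$. All laws are supported on the points $l/(n+1)$, $0\le l\le n+1$, and we describe a CDF by its values at $l=0,\dots,n$. The second reward of action $j$ has CDF $G_j(l)=(j+l)/(3n)$.

The class $\mathcal Z_2$ contains only the truth. The class $\mathcal Z_1$ has $n$ clusters of functions of $(a,l)$. Cluster $j$ contains $G_j$ and, for each $1\le m\le n$,

- the *decoy* $(j,m)$, equal to $G_j(l)+\eta\langle v_{j,m},v_{a,l}\rangle$ for $l\ge1$ and to $G_j(0)$ at $l=0$;
- the *shield* $(j,m)$, equal to $G_j(l)+3\kappa\eta\,\mathbf 1\{a=m,\ l=0\}$.

These are CDFs because $2\eta<1/(3n)$. The first-step target of policy $j$ is $G_j$, so Assumption 2 holds. The functions span a space of dimension $O(n\log n)$ in $\mathbb R^{n(n+1)}$. An eluder sequence cannot repeat a point, so it has length at most $K$. Lemma C.3, applied after projecting the coordinate vectors onto this space, gives $D=O(n\log^2n)$.

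Take
$$\rho(F)=\min_j\big(\|F-G_j\|_\infty+\tfrac\eta2\mathbf 1\{j=1\}\big).$$
It is $1$-Lipschitz, and every policy other than $1$ has regret $\eta/2$ per episode.

*The run.* The indices are the policies, and the first-step responses are noiseless. Thus $C_k^j$ consists of the functions whose *charge* is at most $b$, where the charge is the accumulated squared difference from $G_j$ at the queries of index $j$.

Functions outside cluster $j$ differ from $G_j$ by at least $1/(4n)$ at every $l$. They leave $C_k^j$ within $T=17n^3$ episodes. Call a member of cluster $j$ *alive* while it lies in $C_k^j$. After episode $T$, the following hold as long as some decoy is alive.

1. A live decoy is chosen. It predicts a value of at least $\eta$, while every admissible hypothesis that is not a decoy predicts at most $3\kappa\eta+\eta/2<\eta$.
2. Suppose action $a$ is played. The width of $C_k^a$ is at least $\eta$ at each $l$ for which decoy $(a,l)$ is alive, and at most $3\kappa\eta$ elsewhere. So index $a$ charges one live decoy $\eta^2$, and charges its decoys at most $(1+n\kappa^2)\eta^2\le2\eta^2$ in total. Each action has therefore been played at most $T+n(b/\eta^2+1)\le5n^7$ times.
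3. For $j\ne a$, shield $(j,a)$ has charge at most $5n^7(3\kappa\eta)^2<b$, so it is alive. The width of $C_k^j$ is then $3\kappa\eta$ at $l=0$ and at most $2\kappa\eta$ elsewhere. Index $j$ queries $l=0$ and charges none of its decoys.

The total charge of the $n^2$ decoys, each under its own index, is therefore at most $n^2T\eta^2+2K\eta^2\le n^2b$. By induction, some decoy is alive in every episode. By item 2, action $1$ is played at most $5n^7\le K/2$ times. The regret is thus at least $K\eta/4=n\sqrt{bK}/8$. ∎
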